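# A Sharp Coverage Threshold for Online Algorithms with Prediction Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty quantification (UQ) lets a predictor report a set of likely outcomes together with a coverage guarantee. Sun et al. showed how to use one such prediction optimally in ski rental and online search. We study arbitrary metrical task systems in which every round brings a set of at most $k$ states. Conditionally on the observed history, the set contains the state of the offline optimum with probability at least $1-\delta$. We prove that these predictions yield a competitive ratio independent of the task system and the horizon **if and only if $\delta<2^{-k}$**. Below this threshold, the optimal distributionally-robust ratio is of order $k^2/\varepsilon$, where $\varepsilon=1-2^k\delta$, up to a factor $O(\min\{k,\log(2/\varepsilon)\})$. For fixed $\varepsilon$, this is the order achieved by sets that never miss. At or above the threshold, the ratio on $N$ states can be $\Omega(\log^2(\delta N))$. For fixed $\delta$, this is the order achieved without predictions.

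## 1 Introduction

Algorithms with predictions use machine-learned advice to improve on worst-case guarantees, and they usually assume nothing about the quality of that advice. Modern predictors can often say more, for example by returning a set that contains the truth with a stated probability. Sun et al. [16] brought such predictions into online algorithms. They introduced the *distributionally-robust competitive ratio* (DRCR), which measures an algorithm against the worst distribution consistent with the stated coverage. They optimized it for ski rental and online search, and suggested extending the approach to other problems.

In both of their problems, the prediction concerns one number and arrives once. In caching, server problems and optimization with switching costs, the unknown object is a trajectory, and predictions arrive in every round. Over a long horizon many of them will miss, so a union bound gives nothing. The misses may also be correlated and may fall on the most expensive rounds. This leads to our question:

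> *How much coverage must a sequence of prediction sets have in order to help in a general online problem?*

We answer it for metrical task systems (MTS) [3], which include the problems just listed. Our contributions are as follows.

**An exact coverage threshold.** Sets of size $k$ with conditional miscoverage $\delta$ give a ratio that is bounded over all task systems exactly when $\delta<2^{-k}$ (Theorem 1). At 95% coverage, for example, sets of four states give a constant ratio on every task system. Sets of five states leave the worst-case ratio on $N$ states at order $\log^2N$ (Theorem 4).

**A near-optimal algorithm below the threshold.** With $\varepsilon=1-2^k\delta$, we obtain ratio $O\big(\frac{k^2}{\varepsilon}\min\{k,\log\frac2\varepsilon\}\big)$ (Theorem 2). The optimal $O(k^2)$ bound for sets that never miss [2, 5] therefore persists up to any fixed fraction of the threshold. There is no additive error term and no independence assumption.

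**A nearly matching lower bound.** No algorithm beats $(k+7)^2/(64\varepsilon)$, even if it knows the whole distribution (Theorem 3). The two bounds match in $k$ for every fixed $\varepsilon$, and in $\varepsilon$ for every fixed $k$.

### 1.1 Related Literature

**Algorithms with UQ predictions.** Yoshinaga and Kawase [18] study how the DRCR of [16] depends on accuracy, including for nested predictions. Shen et al. [15] use calibrated predictions, and Johnson et al. [12] use UQ forecasts for workload shifting. Wang and Dobriban [17] optimize a single decision given a conditionally valid set. Optimizing against a class of distributions goes back to the diffuse adversary [14].

**Randomly corrupted advice.** In [8, 11], the instance is fixed and each piece of advice is correct with some probability given that instance. We condition in the opposite direction, as [16] does: the truth is likely given what has been observed. In our model, repeating a prediction need not add evidence, and the optimum may stay outside the sets for the entire run.

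**Task systems and small sets.** Without predictions, the worst-case randomized ratio on $N$ states is $\Theta(\log^2N)$ [4, 6]. Antoniadis et al. [1] bound the ratio in terms of the total distance between predicted and optimal states. The case $\delta=0$ of our problem is layered graph traversal [2, 9]. Its ratio is $\Theta(k^2)$ with randomization [5, 6] and $\Theta(2^k)$ without it [7, 9]. We know of no earlier bound for conditionally valid sets with $\delta>0$ that is independent of the space and the horizon.

**Techniques we build on.** The reduction to a tree and the recursion on two branches come from Fiat et al. [9]. Our lower bound adapts the random interleaving of Bubeck, Coester and Rabani [6], and our depth-dependent margins parallel the weighted-depth potentials of [4, 5]. Kesselheim et al. [13] develop the general method of tracking the posterior of the optimum and then applying minimax. The new ingredients here are the capacities of Lemma 2, their martingale analysis, and a lower bound that controls coverage in every round.

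## 2 Metrical Task Systems with UQ Predictions

A task system consists of a finite metric space $(M,d)$, an initial state $s_0$, and a finite set of tasks $c:M\to[0,\infty]$, each finite somewhere. In round $t\le T$, the algorithm sees a task $c_t$ and a set $S_t\subseteq M$ with $|S_t|\le k$. It then chooses a state $s_t$ with $c_t(s_t)<\infty$. A trajectory $s$ costs

$$\mathrm{cost}(s)=\sum_{t=1}^T\big(d(s_{t-1},s_t)+c_t(s_t)\big).$$

We write $H_t=(c_1,S_1,\dots,c_t,S_t)$ for the history and $I=H_T$ for the instance. The expected cost of a randomized algorithm $A$ on $I$ is $\mathrm{ALG}(A,I)$.

### 2.1 Distributionally-Robust Analysis of Prediction Sets

**Definition 1.** The ambiguity set $\mathcal D_{k,\delta}$ consists of all joint laws of an instance $I$ and a finite-cost *reference trajectory* $X$ such that

$$\mathbb P(X_t\in S_t\mid H_t)\ge1-\delta\qquad\text{for every }t.$$

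The DRCR of $A$ is the least $R$ such that $\mathbb E\,\mathrm{ALG}(A,I)\le R\,\mathbb E\,\mathrm{cost}(X)$ for every law in $\mathcal D_{k,\delta}$. We let $R(k,\delta)$ be the supremum of the optimal DRCR over all task systems and horizons.

Our upper bounds hold for every reference trajectory, and in our lower bounds the reference is an offline optimum. Requiring $X$ to be optimal would therefore change none of the results.

**Theorem 1.** *Let $k\ge1$ and $\varepsilon=1-2^k\delta$. If $\varepsilon\le0$, then $R(k,\delta)=\infty$. Otherwise, for an absolute constant $C$,*

$$\frac{(k+7)^2}{64\,\varepsilon}\le R(k,\delta)\le C\,\frac{k^2\Lambda}{\varepsilon},\qquad\text{where }\Lambda=\min\Big\{k,\log_2\frac2\varepsilon\Big\}.$$

*Moreover, $R(1,\delta)=1/(1-2\delta)$ for $\delta<1/2$.*

Theorem 1 follows from Proposition 2 and Theorems 2 and 3.

Two features of Definition 1 are necessary for a bounded ratio.

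- *Coverage is conditional.* A hard instance can be hidden at a random position in a long run of idle rounds. Every round then has marginal coverage close to one.
- *We use a ratio of expectations.* The expected ratio used in [16] is unbounded over task systems for every $\delta>0$ (Appendix C.3).

### 2.2 An Optimization-Based Formulation

As in [16], the optimal algorithm solves an optimization problem. Its variables are a number $R$, a distribution $A$ over deterministic algorithms, and a price $\lambda(H)\ge0$ for each history:

$$\min R\quad\text{s.t.}\quad \mathrm{ALG}(A,I)\le R\,\mathrm{cost}(s)+\sum_{t=1}^T\lambda(H_t)\big(\mathbf 1[s_t\notin S_t]-\delta\big).\tag{1}$$

There is one constraint for every instance $I$ and finite-cost trajectory $s$.

**Proposition 1.** *The following are equivalent.*

1. *$R$ is feasible in (1) for some $A$ and $\lambda$.*
2. *Some algorithm has DRCR at most $R$.*
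3. *For each law in $\mathcal D_{k,\delta}$, some algorithm that knows the law satisfies $\mathbb E\,\mathrm{ALG}\le R\,\mathbb E\,\mathrm{cost}(X)$.*

We may therefore design the algorithm for a known law. The resulting guarantee (1) holds on every instance. To turn it into a ratio, we need only that its last sum has nonpositive expectation. This is a single weighted coverage condition, similar to those studied in conformal inference [10].

## 3 Algorithms below the Threshold

### 3.1 Warm-up: A Single Predicted State

**Proposition 2.** *For $k=1$ and $\delta<1/2$, following the prediction has DRCR at most $1/(1-2\delta)$.*

**Proof.** Let $S_t=\{s_t\}$. Coverage and the triangle inequality give

$$\mathbb E\big[d(s_t,X_t)-d(s_{t-1},X_t)\mid H_t\big]\le-(1-2\delta)\,d(s_{t-1},s_t).$$

Also, $d(s_{t-1},X_t)\le d(s_{t-1},X_{t-1})+d(X_{t-1},X_t)$. Summing over $t$ gives

$$(1-2\delta)\,\mathbb E\sum_t d(s_{t-1},s_t)\le\mathbb E\sum_t d(X_{t-1},X_t).$$

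For the service costs, $(1-\delta)c_t(s_t)\le\mathbb E[c_t(X_t)\mid H_t]$. ∎

### 3.2 A Near-Optimal Randomized Algorithm

**Theorem 2.** *If $\varepsilon=1-2^k\delta>0$, then every task system has an algorithm with DRCR $O(k^2\Lambda/\varepsilon)$.*

Fix a law in $\mathcal D_{k,\delta}$. Put $q=2^{-k}$, so that $\delta=(1-\varepsilon)q$. The four lemmas below are proved in Appendix B.

**A tree of possible trajectories.** We first represent the posterior on a growing tree. For a node $v$, let $t_v$ be its creation time and $w_v$ the length of the edge above it. The root has $w_v=0$.

**Lemma 1.** *Using auxiliary randomness, one can construct online a sequence of full binary trees $\mathcal T_0\subseteq\dots\subseteq\mathcal T_T$, which start from a single root and grow at their leaves. They carry additive masses $\mu_v(t)$ with the following properties.*

1. *The leaves of $\mathcal T_t$ with positive mass are labeled $(t,s)$ for distinct states $s$. The leaf $(t,s)$ has mass $\mathbb P(X_t=s\mid H_t)$.*
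2. *For each $v$, the process $(\mu_v(t))_{t\ge t_v}$ is a martingale for the filtration $\mathcal G_t$ of the construction.*
3. *$\mathbb E\sum_v w_v\mu_v(t_v)=\mathbb E\,\mathrm{cost}(X)$.*
4. *The tree distance from $(t-1,s)$ to $(t,s')$ is at least $d(s,s')+c_t(s')$.*

Among pairwise disjoint subtrees, at most $k$ contain a leaf $(t,s)$ with $s\in S_t$. The others have total mass at most $\delta$. Every such family therefore satisfies

$$\sum_b\min\{\mu_b,q\}\le(k+1-\varepsilon)q.\tag{2}$$

**Capacities.** Each node carries two flags, both off before its creation.

- The flag *heavy* turns on when the mass exceeds $4q/3$, and turns off when the mass is at most $q$.
- The flag *live* turns on when the mass exceeds $q$, and turns off when the mass is at most $3q/4$.

The *side branches* of $v$ are the siblings of the nodes on the path from the root to $v$. At time $t$, define:

- $h_v$, the number of heavy side branches;
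- $\sigma_v$, the sum of $\min\{\mu_b,q\}$ over the side branches $b$ that are not heavy;
- $n_v$, the number of side branches that are live at time $t-1$ or at time $t$.

Every heavy side branch contains a predicted leaf. So do all live side branches but at most one. Hence $h_v\le k$ and $n_v\le2k+2$.

Let $a_h=1$ for $h\ge k-1$, and $a_h=4/3$ otherwise. For $r\in[1,2]$, define the *capacity* $C_v(r)$ by

$$y_v=\mu_v+a_{h_v}\sigma_v-\Big(1-\frac\varepsilon2\Big)2^{-h_v},\qquad m_v=\frac\varepsilon3\,2^{-h_v},\qquad C_v(r)=(ry_v-m_v)^+.$$

To interpret this, note that each heavy side branch uses up one predicted state. With the remaining $k-h_v$ states, an adversary can make a subtree of mass $2^{k-h_v}\delta$ arbitrarily hard. The capacity measures the mass beyond roughly that amount.

**Lemma 2.** *$C_v(r)$ is nondecreasing in $r$, and:*

1. *$C_{\mathrm{root}}(1)=\varepsilon/6$.*
2. *$C_v(r)\le2(\mu_v-q)^+$.*
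3. *$C_v(r)+C_{v'}(r)\ge C_u(r)$ whenever $v,v'$ are the children of $u$.*

**Tracking the capacities.** A *flow* assigns a number $x_v\ge0$ to each node, with $x_{\mathrm{root}}=\varepsilon/6$ and $x_u=x_v+x_{v'}$ at internal nodes. Put $\theta=1/(2k+3)$ and $r_v=1+\theta n_v$. Define

$$L_v=C_v(r_v),\qquad U_v=C_v(r_v+\theta),\qquad \phi_v^t(x)=\frac1\theta\int_{r_v}^{r_v+\theta}\big(x-C_v(r)\big)^+dr,$$

with all quantities evaluated at time $t$. The potential satisfies $0\le\phi_v^t(x)\le x$. It vanishes on $[0,L_v]$ and has slope one above $U_v$.

**Lemma 3.** *Let $x$ be a flow on $\mathcal T_{t-1}$ that is supported on leaves with $\mu_\ell(t-1)>q$. There is a flow $x'$ on $\mathcal T_{t-1}$ with $x'_\ell\le U_\ell(t)$ at every leaf and*

$$\sum_vw_v\big[(x_v-x'_v)^++\phi_v^t(x'_v)\big]\le\sum_vw_v\,\phi_v^t(x_v).\tag{3}$$

> **Algorithm 1: Capacity tracking for a known law**
>
> Start with flow $\varepsilon/6$ at the root. In each round $t$:
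>
> 1. Construct $\mathcal T_t$, and update the masses, flags and capacities.
> 2. Rebalance the flow on $\mathcal T_{t-1}$ using Lemma 3.
> 3. Extend it downward to a flow $x(t)$ on $\mathcal T_t$, keeping $x_v\le U_v$ at all new nodes.
> 4. Move according to an optimal coupling, in the tree metric, of the leaf distributions $\frac6\varepsilon x(t-1)$ and $\frac6\varepsilon x(t)$.

Step 3 is possible because Lemma 2 gives $U_v+U_{v'}\ge U_u$. Applying Lemma 2(2) at the leaves gives

$$x_v(t)\le2\mu_v(t)\,\mathbf 1[\mu_v(t)>q]\quad\text{for every }v.\tag{4}$$

This supplies the hypothesis of Lemma 3 for the next round. Since $q>\delta$, it also shows that the algorithm always occupies a state of $S_t$.

The main estimate bounds how much new information can raise the potential of one edge.

**Lemma 4.** *Let $\Gamma_v=\sum_{t>t_v}(\phi_v^t-\phi_v^{t-1})(x_v(t-1))$. Then $\mathbb E[\Gamma_v\mid\mathcal G_{t_v}]\le O(k^2\Lambda)\,\mu_v(t_v)$.*

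**Proof of Theorem 2.** Set $x_v(t)=0$ for $t<t_v$. By Lemma 1(4) and the formula for transport cost on a tree, the algorithm's expected cost is at most $6/\varepsilon$ times the expectation of

$$\sum_{t,v}w_v|x_v(t)-x_v(t-1)|=\sum_vw_vx_v(T)+2\sum_{t,v}w_v\big(x_v(t-1)-x_v(t)\big)^+.$$

Summing (3) over $t$ bounds the last double sum by $\sum_vw_v\big(x_v(t_v)+\Gamma_v\big)$. By (4) and Lemmas 1 and 4, the expectation of the whole expression is at most

$$O(k^2\Lambda)\,\mathbb E\sum_vw_v\mu_v(t_v)=O(k^2\Lambda)\,\mathbb E\,\mathrm{cost}(X).$$

Proposition 1 now gives one algorithm for the entire ambiguity set. ∎

### 3.3 Two Consequences

Program (1) is exponentially large. The threshold itself, however, is attained by an explicit algorithm that inspects only the predicted states and does not know $\delta$.

**Corollary 1.** *For $\delta<2^{-k}$, the algorithm of [2], run on the sets $S_t$, has expected cost $O(k^4\Lambda/\varepsilon)\,\mathbb E\,\mathrm{cost}(X)$, up to an additive constant.*

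**Proof.** By [2, Theorem 1.2], this algorithm is $O(k^2)$-competitive against the cheapest trajectory that stays in the sets. Algorithm 1 stays in the sets, so that trajectory has expected cost $O(k^2\Lambda/\varepsilon)\,\mathbb E\,\mathrm{cost}(X)$. ∎

The result also covers interval predictions and their metric analogues.

**Corollary 2.** *Suppose that the prediction in round $t$ is a union of $k$ balls of radius $\rho_t$, with conditional miscoverage $\delta<2^{-k}$. Then some algorithm has expected cost $O(k^2\Lambda/\varepsilon)\,\mathbb E[\mathrm{cost}(X)+4\sum_t\rho_t]$.*

**Proof.** Let $S_t$ be the set of centers, and use the tasks $\hat c_t(s)=\min_z\{c_t(z)+2d(s,z)\}$. Replace $X_t$ by the center of a covering ball whenever there is one. The new reference costs at most $\mathrm{cost}(X)+4\sum_t\rho_t$. Apply Theorem 2 and serve each original task at the minimizing $z$. By the triangle inequality, this does not increase the cost. ∎

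## 4 Limits of Prediction Sets

The threshold comes from a doubling construction. Place two copies of a hard instance far apart, and let a hidden fair coin decide which one contains the optimum. Advance the copies in turn. One additional predicted state covers the idle copy and halves the miscoverage, yet the algorithm must still face the hard instance wherever it stays. After $k$ doublings, the miscoverage is $2^{-k}$ and the problem is no easier.

Below the threshold, we let the posterior of the hidden coin perform a random walk. Each level of the recursion then increases the ratio.

**Theorem 3.** *If $\varepsilon=1-2^k\delta>0$, then $R(k,\delta)\ge(k+7)^2/(64\varepsilon)$. Otherwise $R(k,\delta)=\infty$. Both statements hold on tree metrics, with an optimal reference trajectory, against algorithms that know the law.*

**Theorem 4.** *Let $2^{-k}\le\delta<1$, and let $\delta N$ exceed a sufficiently large constant. Some task system with at most $N$ states has optimal DRCR $\Omega(\log^2(\delta N))$, again with an optimal reference trajectory.*

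The proofs are in Appendix C.

## 5 Concluding Remarks

For general task systems, the worst-case value of prediction sets is governed by $2^k\delta$. Adding a state to every set lowers this quantity only if it more than halves the miscoverage.

Three questions remain open. Our bounds differ by the factor $\Lambda$ when $k$ and $1/\varepsilon$ both grow, and we conjecture that $\Theta(k^2/\varepsilon)$ is the truth. We do not know an efficient algorithm that attains Theorem 2. Finally, particular problems such as convex function chasing may tolerate more miscoverage.

## A Proof of Proposition 1

The set $\mathcal D_{k,\delta}$ is a nonempty polytope. It is defined within a probability simplex by one constraint for each history $H$ of each length $t$:

$$\mathbb E\big[\mathbf 1[H_t=H]\,(\mathbf 1[X_t\notin S_t]-\delta)\big]\le0.$$

Taking expectations in (1) shows that statement 1 implies statement 2. Statement 2 clearly implies statement 3.

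Assume statement 3. There are finitely many deterministic algorithms, and $\mathbb E[\mathrm{ALG}(A,I)-R\,\mathrm{cost}(X)]$ is bilinear in $A$ and the law. By the minimax theorem, one $A$ makes it nonpositive throughout $\mathcal D_{k,\delta}$. Linear programming duality for the maximum over $\mathcal D_{k,\delta}$ then gives multipliers $\lambda(H)\ge0$ that satisfy (1). ∎

## B Technical Proofs for the Algorithm

### B.1 Proof of Lemma 1

In round $t$, independently for each $s$ with $\mathbb P(X_t=s\mid H_t)>0$, draw a parent $\pi_t(s)$ from the law $\mathbb P(X_{t-1}=\cdot\mid X_t=s,H_t)$. Let $\mathcal G_t$ be generated by $H_t$ and $\pi_1,\dots,\pi_t$. The root is $(0,s_0)$.

Below the leaf $(t-1,s)$, attach a full binary tree whose leaves are the nodes $(t,s')$ with $\pi_t(s')=s$. If there is only one such node, give it a dummy sibling. If there is none, attach nothing. The edge into $(t,s')$ has length $d(s,s')+c_t(s')$, and all other new edges have length zero. Define the masses by property 1 and additivity. Property 4 follows from the triangle inequality.

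For the analysis, set $X'_T=X_T$ and $X'_{t-1}=\pi_t(X'_t)$. Given $I$, the variable $X'_t$ is independent of $\pi_1,\dots,\pi_t$, whose law depends only on $H_t$. Hence $X'_t$ is independent of these maps given $H_t$. Backward induction now shows that $(H_t,X'_{t-1},X'_t)$ has the same law as $(H_t,X_{t-1},X_t)$.

It follows that $\mathbb E\,\mathrm{cost}(X')=\mathbb E\,\mathrm{cost}(X)$ and $\mathbb P(X'_t=s\mid\mathcal G_t)=\mathbb P(X_t=s\mid H_t)$. The trajectory $X'$ is a downward path of length $\mathrm{cost}(X')$, and $\mu_v(t)$ is the probability, given $\mathcal G_t$, that it passes through $v$. This proves properties 2 and 3. ∎

### B.2 Proof of Lemma 2

If $y_v\le0$, then $C_v$ vanishes identically. Otherwise it is clearly nondecreasing. At the root, $y=\varepsilon/2$ and $m=\varepsilon/3$, which gives part 1.

Fix $r$ and put $\beta=1-\varepsilon/2+\varepsilon/(3r)\in[1-\varepsilon/3,\,1]$. Then

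$$C_v(r)=r(\mu_v-\nu_v)^+,\qquad\text{where }\nu_v=\beta2^{-h_v}-a_{h_v}\sigma_v.$$

**Part 2.** Let $j=k-h_v$ and $a=a_{h_v}$. Applying (2) to $v$ and its side branches gives $\min\{\mu_v,q\}+\sigma_v\le(j+1-\varepsilon)q$. Moreover,

$$a(j+1-\varepsilon)\le(1-\varepsilon/3)\,2^j\qquad\text{for }0\le\varepsilon\le1.\tag{5}$$

Indeed, both sides are affine in $\varepsilon$. The endpoint inequalities $a(j+1)\le2^j$ and $aj\le\frac232^j$ hold with $a=1$ for $j\le1$, and with $a=4/3$ for $j\ge2$. Thus $\min\{\mu_v,q\}+a\sigma_v\le\beta2^{-h_v}$. This says $\nu_v\ge\min\{\mu_v,q\}$, which proves part 2.

**Part 3.** We claim that $\nu_v\le\max\{\nu_u/2,\ \nu_u-\mu_{v'}\}$.

- Suppose $v'$ is heavy. Then $h_v=h_u+1$, $\sigma_v=\sigma_u$ and $a_{h_v}\ge a_{h_u}/2$. Hence $\nu_v\le\nu_u/2$.
- Suppose $v'$ is not heavy. Then $\mu_{v'}\le4q/3$ and $\nu_v=\nu_u-a_{h_u}\min\{\mu_{v'},q\}$. This is at most $\nu_u-\mu_{v'}$ unless $\mu_{v'}>q$ and $h_u\ge k-1$. In that case $\nu_u\le2q$, so $\nu_v=\nu_u-q\le\nu_u/2$.

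The claim also holds with $v$ and $v'$ exchanged. If either child satisfies the second bound in the maximum, its capacity alone is at least $C_u(r)$. Otherwise $\nu_v+\nu_{v'}\le\nu_u$, and part 3 follows by adding. ∎

### B.3 Proof of Lemma 3

Consider the flows on $\mathcal T_{t-1}$ that satisfy (3) and are supported on leaves whose mass exceeds $q$ at time $t-1$ or at time $t$. This set is compact and contains $x$. Choose $x'$ in it to minimize the overflow $\sum_\ell(x'_\ell-U_\ell)^+$. Call a node *overfull* if $x'_v>U_v$, and *underfull* if $x'_v<L_v$.

Suppose a leaf $\ell$ is overfull. Walk upward through overfull nodes until reaching a node $v$ whose parent $u$ is not overfull. Such a node exists because the root is not overfull. Let $v'$ be the sibling of $v$.

Since $v$ carries flow, it is live at time $t-1$ or $t$. Hence $r_{v'}=r_u+\theta$. As $r_v\ge r_u$, Lemma 2 gives

$$U_v+L_{v'}\ge C_v(r_u+\theta)+C_{v'}(r_u+\theta)\ge U_u\ge x'_v+x'_{v'}.$$

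So $v'$ is underfull. By Lemma 2, every underfull internal node has an underfull child. There is therefore a path of underfull nodes from $v'$ to a leaf $\ell'$. Since $L_{\ell'}>0$, we have $\mu_{\ell'}(t)>q$.

Shift a small amount $\eta$ of flow from $\ell$ to $\ell'$. At each node from $\ell$ to $v$, the potential falls by $\eta$ and the other term in (3) rises by at most $\eta$. At each node from $v'$ to $\ell'$, neither term rises. Thus (3) still holds and the overflow has decreased, a contradiction. ∎

### B.4 Proof of Lemma 4

Condition on $\mathcal G_{t_v}$ and drop the subscript $v$. Let $\bar\mu=\mu(t_v)$. Let $\tau(z)$ be the first time $t\ge t_v$ with $\mu(t)>z$. The maximal inequality gives $\mathbb P(\tau(z)<\infty)\le\bar\mu/z$.

The set of side branches of $v$ is fixed. Summing over it, put

$$W_t=\sum_b\min\{\mu_b(t),q\},\qquad \xi_t^a=\mu(t)+a\big(W_t-(k+1)q\big),\quad a\in\{1,4/3\}.$$

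By concavity and (2), $W$ is a supermartingale with values in $[0,(k+1)q]$. In particular, $\xi_t^a\le\mu(t)$. Since $\sigma=W-hq$, we have

$$y=\xi^{a_h}-z_h,\qquad\text{where }z_h=(1-\varepsilon/2)2^{-h}-a_h(k-h+1)q.$$

Inequality (5) at $\varepsilon=0$ gives $|z_h|\le2^{-h}$. Also $z_h\ge2^{-h}/4$ when $k-h\ge5$, because $\frac43(j+1)\le2^j/4$ for $j\ge5$.

**One round.** Fix $t$ and let $x=x(t-1)$. Evaluate $h$, $a=a_h$, $m$ and $r$ at time $t-1$. If $x=0$, the round contributes nothing to $\Gamma$. Otherwise $t>\tau(q)$ by (4). Define

$$f(y)=\frac1\theta\int_r^{r+\theta}\big(x-(sy-m)^+\big)^+ds.$$

Since $0\le f$ and $\phi^t(x)\le x$, the contribution of the round is at most

$$f(\xi_t^a-z_h)-f(\xi_{t-1}^a-z_h)+x\,\mathbf 1[(h,n)\text{ changes at time }t].\tag{6}$$

The integrand defining $f$ equals $(x+m-sy)^+-(m-sy)^+$. The average of the first term has second derivative $(x+m)^2/(\theta y^3)$ where $(x+m)/y\in[r,r+\theta]$, and zero elsewhere. The subtracted term is convex. Since $0<m\le x+m\le\varepsilon/2$, the derivative $f'$ is Lipschitz and $-2\le f'\le0$. Almost everywhere,

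$$f''(z-z_h)\le K_h(z):=\frac{4}{\theta(z-z_h)}\,\mathbf 1\Big[\frac\varepsilon62^{-h}\le z-z_h\le\frac\varepsilon2\Big].$$

Let $Q_z(\xi,\xi')=(\xi'-z)^+-(\xi-z)^+-\mathbf 1[\xi>z](\xi'-\xi)$, which is nonnegative. By Taylor's formula, the difference of $f$-values in (6) is at most

$$f'(\xi_{t-1}^a-z_h)\,(\xi_t^a-\xi_{t-1}^a)+\int K_h(z)\,Q_z(\xi_{t-1}^a,\xi_t^a)\,dz.\tag{7}$$

We bound the flag term in (6) and the two terms in (7) separately.

**Flag changes.** Start at any stopping time $\tau$ and consider one flag of a side branch $b$. The flag can be on only when $\mu_b>3q/4$. So the probability that it is ever on from time $\tau$ onward is at most $\min\{1,4\mu_b(\tau)/(3q)\}$. Each time it turns off, the maximal inequality shows that it turns on again with probability at most $3/4$. Its expected number of later switches is therefore $O(\min\{\mu_b(\tau),q\}/q)$.

By (2), these numbers sum to $O(k)$. A change of $(h,n)$ at time $t$ requires a switch at time $t$ or $t-1$. Hence the expected number of changes after $\tau$ is $O(k)$.

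By (4), $x(t-1)\le\sum_{i=0}^{k-1}2^{i+2}q\,\mathbf 1[t>\tau(2^iq)]$. The flag terms therefore have total expectation at most

$$\sum_{i=0}^{k-1}2^{i+2}q\cdot\frac{\bar\mu}{2^iq}\cdot O(k)=O(k^2\bar\mu).$$

**Linear terms.** Since $\mu$ is a martingale, the first term in (7) has conditional expectation at most $\frac83\,\mathbb E[W_{t-1}-W_t\mid\mathcal G_{t-1}]$. This quantity is nonnegative. Summing over all $t>\tau(q)$ gives at most $\frac83(k+1)q\cdot\bar\mu/q=O(k\bar\mu)$.

**Curvature terms.** Let $J^a(z)=\mathbb E\sum_{t>\tau(q)}Q_z(\xi_{t-1}^a,\xi_t^a)$. Telescoping gives

$$J^a(z)=\mathbb E\big[(\xi_T^a-z)^+-(\xi_{\tau(q)}^a-z)^+;\ \tau(q)<\infty\big]+a\,\mathbb E\sum_{t>\tau(q)}\mathbf 1[\xi_{t-1}^a>z](W_{t-1}-W_t).$$

For $z\ge0$, the first term is at most $\mathbb E\,\mu(T)=\bar\mu$. For $z<0$, it is at most $\bar\mu+a(k+1)\bar\mu$, because $\xi_T^a-\xi_{\tau(q)}^a\le\mu(T)+a(k+1)q$. In the second term, only rounds after $\tau(\max\{q,z\})$ contribute, since $\xi^a\le\mu$. That term is therefore at most $a(k+1)q\,\bar\mu/\max\{q,z\}$. Altogether,

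$$J^a(z)\le O(\bar\mu)\Big(1+\frac{kq}{\max\{q,z\}}\Big).\tag{8}$$

The integrals in (7) have total expectation at most $\sum_a\int J^a(z)\max_hK_h(z)\,dz$. We split the support of each $K_h$ into two ranges.

*Range $z-z_h\le2^{1-h}$.* The integral of $K_h$ over this range is at most

$$\frac4\theta\ln\min\{12/\varepsilon,\ 3\cdot2^h\}=O(k\Lambda).$$

Here $z\ge z_h$, so $\max\{q,z\}\ge2^{-h}/16$. By (8), these ranges together contribute

$$O(k\Lambda\bar\mu)\sum_{h=0}^k\big(1+k2^{h-k}\big)=O(k^2\Lambda\bar\mu).$$

*Range $z-z_h>2^{1-h}$.* From $|z_h|\le2^{-h}$ and $z-z_h\le1/2$, we get $q\le z\le\frac32(z-z_h)\le1$. Hence $K_h(z)\le6/(\theta z)$, whatever $h$ is. These ranges together contribute

$$O(k\bar\mu)\int_q^1\Big(1+\frac{kq}z\Big)\frac{dz}z=O(k^2\bar\mu).$$

Adding the bounds proves the lemma. ∎

## C Technical Proofs and Supplementary Results for the Lower Bounds

A *request* for a set of states is the task that costs zero on the set and infinity elsewhere.

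### C.1 Proof of Theorem 3

**Gadgets.** A *$(j,\delta)$-gadget* is a finitely supported random sequence of requests on a finite rooted weighted tree, with prediction sets of size at most $j$. Its last request is a single node, the *target*. The reference trajectory serves the requests by walking from the root to the target without backtracking, so it is optimal.

The gadget may reveal random coins along the way, and it announces its end. Miscoverage must be at most $\delta$ given everything revealed, which implies the condition in Definition 1. Repeating the last request gives a fixed horizon.

Let $\mathrm{len}$ be the expected depth of the target. Let $\mathrm{val}$ be the least expected cost of an online algorithm that knows the law and sees the coins. Let $g_j(\delta)$ be the infimum of $\mathrm{len}/\mathrm{val}$ over $(j,\delta)$-gadgets. We prove that

$$g_j(\delta)\le\gamma_j\,(1-2^j\delta)^+,\qquad\text{where }\gamma_1=1,\quad\gamma_j=\gamma_{j-1}\big(1-\sqrt{\gamma_{j-1}}/4\big).\tag{9}$$

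This suffices. The recursion gives $\gamma_j^{-1/2}\ge\gamma_{j-1}^{-1/2}+1/8$, and hence $\gamma_k\le64/(k+7)^2$. Since $g_j$ is nonincreasing in $\delta$, we need only prove (9) for $\delta<2^{-j}$.

Note that $g_0(1)=0$. To see this, request all leaves of a unit star with $n$ leaves, and remove them in random order until one remains. Then $\mathrm{len}=1$ and $\mathrm{val}\ge2\sum_{i=2}^n1/i$.

**Blocks.** Our gadgets have two branches at the root, each with a current *tip*. One branch is the hidden winner, and its tip is requested at the end.

A *block of value $\kappa$* extends one branch by concatenating $m$ independent copies of a $(j-1,\delta')$-gadget, each scaled to value $\kappa/m$. The other branch's tip, called *idle*, is added to every request and prediction set. To keep the metric fixed in advance, we attach a fresh copy of the tree at every possible endpoint.

The randomness of a block is independent of the winner. Suppose the active branch has conditional winning probability $p$. Then miscoverage during the block is at most $p\delta'$, and the block adds $p$ times its expected length to $\mathrm{len}$.

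**Claim.** Suppose the tips are at distance at least $\Delta$ and the algorithm starts a block on the active branch. Let $\alpha$ be the probability that it never visits the idle tip during the block. As $m\to\infty$, its expected cost in the block is at least $\alpha\kappa+(1-\alpha)\Delta-o(1)$.

*Proof.* Any trajectory that serves one copy from within that copy costs at most $K/m$, where $K$ does not depend on $m$. The algorithm begins each copy without having left with probability at least $\alpha$. If it leaves during that copy, complete its play in the copy arbitrarily. The completed play costs at least $\kappa/m$ in expectation. Only one copy is ever completed in this way, so the true expected cost before leaving is at least $\alpha\kappa-K/m$. Leaving costs at least $\Delta$. ∎

In particular, if $\kappa\le\Delta$ and a fresh fair coin chooses the active branch, every algorithm pays at least $\kappa/2-o(1)$ for the block.

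The walks below terminate almost surely. We truncate them after a large fixed number of steps and then draw the winner from its current probabilities. Below, $o(1)$ denotes an error that can be made arbitrarily small. The parameters are chosen in this order: the truncation, the inner gadgets, the remaining parameters, and finally $m$.

**Base case $j=1$.** Request two tips at depth one, with winning probabilities $\delta$ and $1-\delta$. Always predict the more likely tip. Repeat the following:

1. On the less likely branch, play a block of large value $\kappa$ and negligible length, built from a $(0,1)$-gadget. Here $\kappa$ is chosen before that gadget.
2. With probability $\delta/(1-\delta)$, exchange the two winning probabilities. Otherwise declare the more likely branch the winner.

The stated probabilities form a martingale, so they are the true conditional probabilities. The expected number of exchanges is $\delta/(1-2\delta)$.

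By the claim, as $\kappa\to\infty$, an algorithm with bounded expected cost is at the idle tip at some point of every block with probability $1-o(1)$. It then pays at least $2$ per exchange. Therefore

$$\mathrm{val}\ge1+\frac{2\delta}{1-2\delta}-o(1)=\frac1{1-2\delta}-o(1),\qquad\mathrm{len}=1+o(1).$$

This proves (9) for $j=1$.

**Inductive step.** Let $j\ge2$, $\gamma=\gamma_{j-1}$ and $\varepsilon=1-2^j\delta$. Put $p_0=(1-\varepsilon)/2=2^{j-1}\delta$. On a branch with winning probability $p\ge p_0$, we use a nearly optimal $(j-1,\delta/p)$-gadget, or any gadget with sets of size $j-1$ if $p=0$. By induction, a block of value $\kappa$ adds at most

$$\kappa\gamma\,(p-p_0)+o(1)\tag{10}$$

to $\mathrm{len}$. Outside the blocks, the prediction set contains both tips.

*Stage 1: separating the tips.* Both winning probabilities equal $1/2$ in this stage. Request two tips at a small depth $\zeta$. Then play $B$ blocks of value $2/(\gamma\varepsilon B)$, each on a branch chosen by a fair coin. Take $B$ large enough that this value is at most $2\zeta$. By the claim, the algorithm pays at least $1/(\gamma\varepsilon)-o(1)$.

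Each block has expected length at most $(2+o(1))/B$ and maximum length $O(1/B)$. The depth of each tip thus has mean at most $1+o(1)$ and variance $O(1/B)$. With one more request, extend any tip of depth less than one to depth one. The stage adds $1+o(1)$ to $\mathrm{len}$ and leaves the tips at distance at least $2$.

*Stage 2: moving the posterior.* Put $n=\lceil\gamma^{-1/2}\rceil$ and $\eta=\varepsilon/(2n)$. The winning probabilities move on the grid $\{\frac12+i\eta:|i|\le n\}$, whose endpoints are $p_0$ and $1-p_0$.

- At an interior point, a fair coin chooses a branch. That branch's winning probability drops by $\eta$, and a block of value $2$ is played on it.
- At an endpoint, the probability $p_0$ rises to $p_0+\eta$ with probability $p_0/(p_0+\eta)$. Otherwise it drops to zero, and the gadget ends.

This process is again a martingale. Let $F$ interpolate $(p-\frac12)^2$ linearly on the grid, with its outermost pieces extended to $[0,1]$. An interior step raises the expectation of $F$ by $\eta^2$, and an endpoint step leaves it unchanged. Since $\eta\le\varepsilon/2$,

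$$F(0)=F(1)=\frac{\varepsilon^2}4+(\varepsilon-\eta)\frac{1-\varepsilon}2\ge\frac\varepsilon4.$$

The expected number $V$ of interior steps therefore satisfies $V\ge\varepsilon/(4\eta^2)-o(1)=n^2/\varepsilon-o(1)$.

Each interior step costs the algorithm at least $1-o(1)$. Averaged over the coin, the active branch has winning probability $\frac12-\eta$. By (10), the step adds at most $\gamma\varepsilon(1-1/n)+o(1)$ to $\mathrm{len}$. Combining the stages,

$$\frac{\mathrm{len}}{\mathrm{val}}\le\frac{1+V\gamma\varepsilon(1-1/n)}{1/(\gamma\varepsilon)+V}+o(1)=\gamma\varepsilon\Big(1-\frac1n\cdot\frac{V\gamma\varepsilon}{1+V\gamma\varepsilon}\Big)+o(1).$$

Finally, $V\gamma\varepsilon\ge1-o(1)$ and $n\le2\gamma^{-1/2}$. Hence $g_j(\delta)\le\gamma\varepsilon(1-\sqrt\gamma/4)$, which is (9). ∎

### C.2 Proof of Theorem 4

A *loop of order $i$* is a finitely supported random instance that starts at a state $o$ and whose last task is finite only at $o$. Its optimal cost is always positive, and its reference trajectory is optimal. Its prediction sets have size at most $i$ and conditional miscoverage at most $2^{-i}$. Its *ratio* is the least expected online cost divided by the expected optimal cost.

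We use the following result of [6], in its distributional form. For each $n$, there are an $n$-point metric and a number $R_n=\Omega(\log^2n)$ with this property: for every $K$, some distribution over request sequences forces $\mathbb E\,\mathrm{ALG}\ge R_n\,\mathbb E\,\mathrm{OPT}+K$ on all online algorithms. The distribution can be taken to have finite support.

Append a task that costs one at the initial state and infinity elsewhere, and use empty prediction sets. For large $K$, this gives a loop of order zero with ratio at least $R_n$.

We now turn a loop of order $i$ on $n$ states into a loop of order $i+1$ on $2n+1$ states, with an arbitrarily small loss in ratio.

**Equalizing the optimum.** Let $K_0$ be the largest optimal cost of the loop. Concatenate independent runs until the accumulated optimal cost exceeds $B-K_0$. Then charge the remainder as a service cost at $o$, so that the optimum is exactly $B$. By Wald's identity, the ratio falls by a factor of at most $1-K_0/B$. Let $V$ be the least expected online cost of this new loop.

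**Doubling.** Choose $D$ larger than the diameter and larger than the cost of every finite-cost trajectory in the loop. Take two copies of the space, with initial states $o_1,o_2$ and all cross distances equal to $D$. Add a new initial state at distance $D/2$ from every other state. The new loop is as follows.

1. Request $\{o_1,o_2\}$, and predict as many of these states as the size bound allows.
2. Play $P$ phases. Each phase runs the loop once in the first copy and then once in the second. Outside the active copy, only the initial state of the idle copy is available. It costs zero and is added to the prediction set.
3. Request $o_Z$ for an independent fair coin $Z\in\{1,2\}$, and then request the new initial state. Predict these singletons.

The reference stays in copy $Z$ and pays $PB+D$. This is optimal: every trajectory pays at least $B$ per phase, whether or not it crosses, and pays $D$ to leave the initial state and return. The sets have size at most $i+1$. The reference is in the active copy with probability $1/2$, so miscoverage is at most $2^{-i-1}$.

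Crossing during a phase costs more than finishing the loop in one's own copy. Every online algorithm therefore pays at least $V$ per phase in expectation. The ratio is at least $PV/(PB+D)$, which tends to $V/B$.

Apply this construction $j=\lceil\log_2(1/\delta)\rceil\le k$ times. The result has miscoverage at most $\delta$ and fewer than $2^j(n+1)\le2(n+1)/\delta$ states. Taking $n=\lfloor\delta N/2\rfloor-1$ proves the theorem. ∎

### C.3 The Expected Ratio Is Unbounded

Take a star with $n$ unit leaves and one further leaf $z$ at distance $\ln n$. Request $z$ together with the surviving unit leaves, removing those in random order until one remains. Predict $\{z\}$ throughout. Finally, request $z$ with probability $1-\delta$, and the surviving unit leaf otherwise, and predict the requested state.

This law lies in $\mathcal D_{1,\delta}$. Before the last request, every algorithm has paid $\Omega(\log n)$ in expectation, either by moving to $z$ or by moving among the unit leaves. This cost is independent of the final coin, and with probability $\delta$ the optimum is $1$. Hence $\mathbb E[\mathrm{ALG}/\mathrm{OPT}]=\Omega(\delta\log n)$, which is unbounded for every $\delta>0$.
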